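# Task imputation meets locally decodable codes: when more samples per task barely help

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic task imputation in multilinear multitask learning. A learner receives $m$ samples from each of $s\le PQ/2$ random tasks in a $P\times Q$ grid. On the remaining tasks it competes with the best $d\times P\times Q$ weight tensor with bounded entries and multilinear rank at most $(r_1,r_2,r_3)$. The data are bounded, and the inputs of every task have second moment at most $I/d$. Wimalawarne, Sugiyama and Tomioka stated excess risk bounds for this setting that decay with $ms$. We show that no learner achieves such a decay.

For piecewise polynomial clipped losses such as $\min(|z|,1)$, the minimax risk is $\min\{1,\sqrt{\Delta/s}\}$ for every $m$ from $1$ to $\infty$, up to a factor $2^{O(\sqrt{\log d})}$ and a logarithm. Here $\Delta=r_1r_2r_3+r_1d+r_2P+r_3Q$. The hard instances come from locally decodable codes and have the same isotropic covariance in all tasks. The subpolynomial factor cannot be replaced by a constant. For the absolute loss, extra samples do help: up to a logarithm, $\Delta$ is replaced by $\min(r_2,r_3)(P+Q)+\Delta/m$.

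## 1 Introduction

We consider collections of regression tasks with two indices, as in multilinear multitask learning (MLMTL) [14]. For example, a task may be to predict the outcome of treatment $p$ at hospital $q$ from $d$ patient features. The weight vectors then form a *features* × *treatments* × *hospitals* tensor. If a low-rank tensor predicts well, one can hope to serve pairs $(p,q)$ for which no data were collected. This is called *task imputation*.

Data can be added by observing more tasks or by collecting more samples from each observed task. In the analysis of Wimalawarne, Sugiyama and Tomioka [18] the two are interchangeable. For bounded Lipschitz losses, their bounds depend on the number of tasks $s$ and the number of samples per task $m$ only through $ms$.

Some dependence on $s$ alone must be missing, since no amount of data from one hospital reveals the parameters of all the others. The question is how large the missing term is. It is natural to expect that tasks are needed only to learn the two task modes. The feature mode should be learnable from samples, because a task with isotropic inputs explores all $d$ directions.

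In this paper, we show that this expectation is correct for convex Lipschitz losses and false for standard bounded ones (Table 1). For the clipped absolute loss, the clipped squared loss and Tukey's biweight loss, knowing the entire distribution of each observed task improves on one sample per task by at most a subpolynomial factor in the worst case. In particular, when one mode is known to have low rank, the bound of [18] for the scaled latent trace norm, evaluated at $m=1$, is nearly a lower bound for every learner and every $m$.

Table 1: Excess risk in the setting of Section 2, with $N=dPQ$ and $(n_1,n_2,n_3)=(d,P,Q)$. The last two columns are minimax rates on the unobserved tasks, to be capped at one. Logarithms are omitted, as is a factor $2^{O(\sqrt{\log d})}$ in the middle column.

| Bound stated in [18] | Clipped losses (Theorem 1) | Absolute loss (Theorem 3) |
|---|---|---|
| $\sqrt{\min_k\frac{r_k}{n_k}\cdot\frac{N}{ms}}$ | $\sqrt{\frac{\Delta}{s}}$ | $\sqrt{\frac{\min(r_2,r_3)(P+Q)}{s}+\frac{\Delta}{ms}}$ |

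In our construction the weight vector is a codeword, and the inputs of a task are the queries of a local decoder for one message bit. Each task touches all the features evenly, yet reveals only that bit. The lower bounds are agnostic: the labels need not follow a linear model.

## 2 Task imputation and its excess risk

Each task $\tau=(p,q)\in[P]\times[Q]$ has a distribution $\mathcal D_\tau$ on $\mathbb R^d\times\mathbb R$. We call a distribution *admissible* if
$$\|x\|\le1,\qquad |y|\le3,\qquad \mathbb E\,xx^\top\preceq I_d/d .$$
Let $\mathcal T_r$ be the set of tensors $\mathcal W=(w_\tau)\in[-1,1]^{d\times P\times Q}$ whose mode-$k$ unfolding $W_{(k)}$ has rank at most $r_k$ for each $k$. These are the assumptions of [18] with $\kappa=R=B=1$. We assume $1\le r_k\le\min(n_k,r_ir_j)$ whenever $\{i,j,k\}=\{1,2,3\}$, as holds for the multilinear rank of any nonzero tensor.

Put $L_\tau(w)=\mathbb E_{\mathcal D_\tau}\ell(\langle x,w\rangle-y)$. For a set $U$ of tasks, $L_U(\mathcal W)$ is the average of $L_\tau(w_\tau)$ over $U$, and $L(\mathcal W)$ is the average over all tasks.

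The observed set $S$ is uniform among sets of size $s$, where $1\le s\le PQ/2$ throughout. The learner receives $m$ independent samples from each task in $S$. When $m=\infty$, it receives their distributions. It may output any tensor $\hat{\mathcal W}$. The minimax imputation risk is
$$\mathfrak M(s,m)=\inf_{\hat{\mathcal W}}\ \sup_{(\mathcal D_\tau)\text{ admissible}}\Big(\mathbb E\,L_{S^c}(\hat{\mathcal W})-\min_{\mathcal W\in\mathcal T_r}L(\mathcal W)\Big).$$
We write $\mathfrak M^{\rm all}$ when $L_{S^c}$ is replaced by $L$, the risk used in [18].

A *clipped loss* is a continuous piecewise polynomial $\ell:\mathbb R\to[0,1]$ with finitely many pieces, $\ell(0)=0$, and $\ell(z)=1$ for $|z|\ge1$. Every clipped loss satisfies the hypotheses of [18]. The positive constants $c,C$ depend only on the loss.

### 2.1 Existing bounds

Corollaries 1–3 of [18] tend to zero as $m\to\infty$ with $s$ fixed. Their Lemma 1 treats the $ms$ samples as independent draws from the task-averaged distribution, whereas samples from one task share a random index. Theorem 1 below shows that these corollaries cannot hold as stated. The objection does not apply when every task is observed or when each sample has its own independently drawn task.

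Terms that decay only with the number of tasks are familiar in learning to learn [1, 12]. Maurer et al. [12] explain them using tasks supported on a single point. Such examples lose their force under the covariance condition, which forces that point to have norm at most $d^{-1/2}$. Dwork et al. [4] characterize the number of domains needed for domain generalization by a shattering dimension, and compare it with the VC dimension for unrestricted domains. Lower bounds are also known for estimating a shared subspace in well-specified models [3, 16] and for adapting to source tasks of unknown relevance [6]. We know of no earlier minimax rate for agnostic task imputation in terms of both $s$ and $m$.

The closest idea to ours is due to Briët, Dvir and Gopi [2], who relate locally decodable codes to slow uniform convergence for smooth functions on the hypercube. Their conversion from codes loses a factor exponential in the number of queries. Ours stays within linear prediction and loses only a polynomial factor, which lets us use codes of nearly linear length.

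### 2.2 A new family of hard instances

We use a parity version of the smooth codes of Katz and Trevisan [9]. A *$(k,n,\nu,\mu)$-code*, with $\nu\ge1$ and $0<\mu\le1$, consists of a map $b:\{\pm1\}^k\to\{0,1\}^n$ and a decoder for each $j\in[k]$. The decoder is a random pair $(J,\zeta)$, with $J\subseteq[n]$ and $\zeta\in\{\pm1\}$, whose law does not depend on the message. For all $i$ and $\sigma$ it must satisfy
$$|J|\le\nu,\qquad \Pr(i\in J)\le\frac\nu n,\qquad \sigma_j\,\mathbb E\big[\zeta(-1)^{\sum_{i\in J}b_i(\sigma)}\big]\ge\mu. \tag{1}$$

Take $x$ proportional to $\sum_{i\in J}\pm e_i$ and $w$ proportional to $b(\sigma)$. The second condition in (1) controls the covariance of $x$. The parity in the third condition equals $\cos(\omega\langle x,w\rangle)$ for a frequency $\omega$ of order $\nu$. A label density oscillating at this frequency extracts the cosine from the loss. Since a clipped loss is not infinitely smooth, its Fourier transform is at least $\nu^{-O(1)}$ at a suitable such frequency.

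## 3 Minimax theory for task imputation

Call a triple $(a_1,a_2,a_3)$ of positive integers *feasible* if $a_k\le n_k$ and $\min(a_k,a_ia_j)\le r_k$ whenever $\{i,j,k\}=\{1,2,3\}$. If the mode-$k$ fibers of a tensor span at most $a_k$ dimensions for every $k$, its multilinear rank is then at most $r$.

The first lemma turns $k$ separately controllable pairs of distributions into a lower bound.

**Lemma 1.** *Let $a$ be feasible, $\gamma>0$ and $0<\mu\le1$. Let $\mathcal D_{j,\pm1}$, $j\in[k]$, be admissible. For $|\beta|\le1$, let $R_{j,\beta}(w)$ be the risk of $w$ under $\mathcal D_{j,\beta}=\frac{1+\beta}2\mathcal D_{j,1}+\frac{1-\beta}2\mathcal D_{j,-1}$. Suppose there are a number $A$ and vectors $w(\sigma)\in[-1,1]^d$, $\sigma\in\{\pm1\}^k$, spanning at most $a_1$ dimensions, such that*
$$R_{j,\beta}(w)\ge A-\gamma|\beta|,\qquad R_{j,0}(0)=A,\qquad R_{j,\theta\sigma_j}(w(\sigma))\le A-\gamma\mu\theta \tag{2}$$
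*for all $j,\beta,\sigma$, all $w\in\mathbb R^d$ and all $\theta\in[0,1]$. Then, with $K=ka_2a_3$,*
$$\mathfrak M(s,\infty)\ge c\gamma\mu^2\min\{1,\sqrt{K/s}\}.$$
*If $\mu=1$, then also $\mathfrak M^{\rm all}(s,\infty)\ge c\gamma\min\{1,\sqrt{K/s},\,KPQ/s^2\}$.*

The next two lemmas supply the distributions and the codes. All three are proved in Appendix A.

**Lemma 2.** *For each clipped loss there is $\alpha>0$ with the following property. If $a$ is feasible and a $(k,n,\nu,\mu)$-code with $n\le a_1$ exists, then the hypotheses of Lemma 1 hold with $\gamma\ge c\nu^{-\alpha}$. Moreover, $\mathcal D_{j,1}$ and $\mathcal D_{j,-1}$ have the same input distribution, with mean zero and covariance $I_d/(2d)$.*

**Lemma 3** (multiplicity codes [10])**.** *For every integer $t\ge0$ there is a $(2^{t^2},n,16^t,1)$-code with $n\le2^{t^2+3t}$.*

Our main result follows (the proof is in Appendix B).

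**Theorem 1** (Clipped losses)**.** *For every clipped loss, all dimensions and ranks, and all $s\le PQ/2$,*
$$c\,2^{-C\sqrt{\log d}}\min\Big\{1,\sqrt{\frac\Delta s}\Big\}\ \le\ \mathfrak M(s,\infty)\ \le\ \mathfrak M(s,1)\ \le\ C\min\Big\{1,\sqrt{\frac{\Delta\log N}s}\Big\}.$$
*The lower bound holds even if every task has covariance exactly $I_d/(2d)$ and the learner knows the input distributions of all tasks. The same inequalities hold for $\mathfrak M^{\rm all}$ when $s^3\le\Delta(PQ)^2$, and in particular when $s\le\Delta$.*

The restriction for $\mathfrak M^{\rm all}$ arises because fitting the observed tasks individually can offset errors on the others. We now give two consequences.

**Corollary 1** (One low-rank mode)**.** *Fix a mode $k$ and $1\le r_k\le\min(n_k,N/n_k)$. For a clipped loss, the minimax imputation risk against all tensors with entries in $[-1,1]$ and mode-$k$ rank at most $r_k$ is, for every $m$, at least*
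$$c\,2^{-C\sqrt{\log d}}\min\Big\{1,\sqrt{\frac{r_k}{n_k}\cdot\frac Ns}\Big\}.$$

*Proof.* This class is $\mathcal T_r$ with $r_i=\min(n_i,r_kn_j)$ and $r_j=\min(n_j,r_kn_i)$. One of $r_1r_2r_3$, $r_in_i$ and $r_jn_j$ equals $r_kn_in_j$, so $\Delta\ge r_kN/n_k$. □

The lower bound in Theorem 1 tends slowly to zero with $d$. Codes with a constant number of queries give a bound at fixed accuracy.

**Corollary 2** (Fixed accuracy)**.** *Let $d=P=Q$ and $r=(d,1,d)$. Suppose a binary nonadaptive locally decodable code encodes $k$ bits into at most $d$ bits, with constant query count, tolerated error fraction and decoding advantage. For a clipped loss, $\mathfrak M(s,\infty)=\Omega(1)$ whenever $s\le\min(kd,d^2/2)$.*

*Proof.* By [9] (see [2, Theorem 1.9]), we may assume that the decoder reads each position with probability $O(1/n)$, where $n$ is the code length, and has constant advantage on codewords. Given its query set, its expected output is a $[-1,1]$-valued function of $O(1)$ bits. Let $J$ be a uniform subset of the queries, and let $\zeta$ have mean equal to the Fourier coefficient of that function at $J$. This gives (1) with $\nu=O(1)$ and $\mu=\Omega(1)$. Apply Lemmas 1 and 2 with $a=r$. □

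Efremenko's codes [5] allow $k=(\log d)^{\omega(1)}$. The three-query codes of length $2^{2^{O((\log\log k)^2)}}$ in the preprint [19, Theorem 25(c)] allow $k=2^{2^{\Omega(\sqrt{\log\log d})}}$.

The next theorem shows that a vanishing factor in Theorem 1 is unavoidable (Appendix C).

**Theorem 2** (A small gain from extra samples)**.** *For a clipped loss, $r=(1,1,1)$, $d\ge2$ and $s\le\min(d,PQ/2)$,*
$$\mathfrak M(s,\infty)\le C\Big(\frac d{s\log d}\Big)^{1/4}+C\sqrt{\frac{(P+Q)\log d}s}.$$

For example, let $P=Q$ be even, $d=PQ$ and $s=d/2$. Then $\Delta>s$, and the risk lies between $c\,2^{-C\sqrt{\log d}}$ and $C(\log d)^{-1/4}$.

For convex losses the gain from extra samples is polynomial (Appendix D).

**Theorem 3** (Convex losses)**.** *Let $V=\min(r_2,r_3)(P+Q)+\Delta/m$ and $s\le PQ/2$. For every convex $1$-Lipschitz loss,*
$$\mathfrak M(s,m)\le C\min\{1,\sqrt{V\log N/s}\}.$$
*For $\ell(z)=|z|$, we also have $\mathfrak M(s,m)\ge c\min\{1,\sqrt{V/s}\}$.*

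Table 2 compares the two kinds of loss. In its first two rows, $O(n\log n/\epsilon^2)$ tasks with $n$ samples each give excess risk $\epsilon$ for the absolute loss. After clipping, the risk is at least $n^{-o(1)}$ even when half of the $n^2$ tasks are known exactly.

Table 2: The quantity $V$ for which the minimax imputation risk is $\min\{1,\sqrt{V/s}\}$, up to factors $n^{o(1)}$.

| $(d,P,Q)$ | $(r_1,r_2,r_3)$ | Clipped loss, any $m$ | Absolute loss |
|---|---|---|---|
| $(n^2,n,n)$ | $(1,1,1)$ | $n^2$ | $n+n^2/m$ |
| $(n,n,n)$ | $(n,1,n)$ | $n^2$ | $n+n^2/m$ |
| $(n,n,n)$ | $(r,r,r)$ | $rn+r^3$ | $rn+r^3/m$ |

## 4 Discussion

Under the assumptions of [18], no choice of norm or algorithm lets samples substitute for tasks by more than a subpolynomial factor in the worst case. A positive result needs a further assumption. Convexity of the loss is one, and Theorem 3 quantifies its value. Our upper bounds search over exponentially large nets, and we make no claim about efficient algorithms.

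Two gaps remain. First, we have not determined the subpolynomial factor. Codes with $n\le k\,\mathrm{polylog}\,k$, $\nu=\mathrm{polylog}\,k$ and $\mu=1$ would make it polylogarithmic, by Lemmas 1 and 2. A superpolylogarithmic saving in Theorem 2 would therefore rule out such codes, whose existence is, to our knowledge, open (see [2]). Second, at fixed accuracy the lower bound of Corollary 2 is still far below $\Delta$ tasks.

## A Proofs of the lemmas

We use a standard testing bound. Let $\sigma$ be a uniform sign. Suppose we observe $Z$ conditionally independent signs of mean $\theta\sigma$, where the count $Z$ is independent of $\sigma$. Then
$$\mathbb E\,\big|\mathbb E[\sigma\mid\text{observations}]\big|\le\theta\sqrt{\mathbb EZ}. \tag{3}$$
Indeed, given $Z$, the left side is the total variation distance between the two product laws. Their Hellinger affinity is $(1-\theta^2)^{Z/2}$, so the distance is at most $\sqrt{1-(1-\theta^2)^Z}\le\theta\sqrt Z$. Jensen's inequality gives (3).

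### Proof of Lemma 1

*The prior.* Put $\rho=s/(PQ)$. Choose $a_2$ disjoint groups of $\lfloor P/a_2\rfloor$ rows and $a_3$ disjoint groups of $\lfloor Q/a_3\rfloor$ columns. They form $a_2a_3$ blocks, each of $T\ge PQ/(4a_2a_3)$ tasks. Let $k'=\min(k,T)$, $K'=k'a_2a_3$ and $\bar h=\lfloor T/k'\rfloor$. Then
$$K'\ge\min(K,PQ/4),\qquad PQ/8\le K'\bar h\le PQ. \tag{4}$$
For an integer $1\le h\le\bar h$, fix $k'$ disjoint classes of $h$ tasks in each block. The classes cover a fraction $f=K'h/(PQ)$ of all tasks. Set
$$\theta=\min\big\{1,\ \mu/\sqrt{32(h-1)\rho}\big\},$$
with $\theta=1$ when $h=1$.

Each block draws an independent uniform message $\sigma$. A task $\tau$ in its $j$th class draws an independent sign $\xi_\tau$ of mean $\theta\sigma_j$ and receives the distribution $\mathcal D_{j,\xi_\tau}$. Tasks outside the classes receive $\mathcal D_{1,0}$.

*The competitor.* Let $\mathcal W^*$ have fiber $w(\sigma)$ throughout each block and fiber $0$ outside the blocks. Its mode-$k$ fibers span at most $a_k$ dimensions, so $\mathcal W^*\in\mathcal T_r$. By (2),
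$$\mathbb E\,L(\mathcal W^*)\le A-\gamma\mu\theta f .$$

*The learner.* Reveal $\xi_\tau$ for all observed tasks in the classes, which determines the observed distributions. Consider a task $\tau$ in a class, conditioned on $\tau\notin S$. The expected number of observed tasks in its class is $(h-1)s/(PQ-1)\le2(h-1)\rho$. Only these tasks carry information about its message bit. By (3), the posterior mean $\beta$ of $\xi_\tau$ satisfies
$$\mathbb E|\beta|\le\theta^2\sqrt{2(h-1)\rho}\le\mu\theta/4 .$$
The posterior risk on $\tau$ is $R_{j,\beta}(\hat w_\tau)\ge A-\gamma|\beta|$. Outside the classes the risk is at least $A$. All tasks are equally likely to be unobserved, so
$$\mathbb E\,L_{S^c}(\hat{\mathcal W})\ge A-\gamma\mu\theta f/4 .$$
Hence $\mathfrak M(s,\infty)\ge\frac34\gamma\mu\theta f$. Take $h=\bar h$. By (4), $f\ge1/8$, $(h-1)\rho\le s/K'$ and $K'/s\ge\min(K/s,1/2)$. This proves the first claim.

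*The risk over all tasks.* Let $\mu=1$. An observed task in a class has risk at least $A-\gamma$, so
$$\mathfrak M^{\rm all}(s,\infty)\ge\gamma f(3\theta/4-\rho).$$
Take $h=\min\{\bar h,\lceil1/(128\rho^3)\rceil\}$. Then $\theta\ge2\rho$, and the right side is at least $\gamma f\theta/4$. If $h=\bar h$, we conclude as before. Otherwise,
$$f\theta\ge\frac{K'}{64s\rho}\ge\frac1{64}\min\{KPQ/s^2,\,1\}.\qquad\square$$

### Proof of Lemma 2

*The frequency.* Let $\varphi=1-\ell$ and $\hat\varphi(\omega)=\int\varphi(z)e^{-i\omega z}dz$. The function $\varphi$ is nonnegative, nonzero and supported in $[-1,1]$. Repeated integration by parts gives a finite expansion
$$\hat\varphi(\omega)=\sum_{l\ge1}(i\omega)^{-l-1}T_l(\omega),\qquad T_l(\omega)=\sum_z\big(\varphi^{(l)}(z+)-\varphi^{(l)}(z-)\big)e^{-i\omega z},$$
where $z$ ranges over the breakpoints. Let $\alpha-1$ be the least $l$ for which some jump is nonzero. As $\Omega\to\infty$, the mean of $|T_{\alpha-1}|^2$ over $[\Omega,2\Omega]$ tends to the sum of the squared jumps, which is positive. So for all large $\Omega$, some $\omega\in[\Omega,2\Omega]$ has $|\hat\varphi(\omega)|\ge c\,\Omega^{-\alpha}$. We can therefore fix
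$$\omega\ge2\pi\nu\quad\text{with}\quad|\hat\varphi(\omega)|\ge c\nu^{-\alpha}.$$

*The labels.* Choose $Y\in[2,3]$ with $\omega Y\in\pi\mathbb Z$, and put $\psi=-\arg\hat\varphi(\omega)$. For $|\beta|\le1$,
$$g_\beta(y)=\frac{1+\beta\cos(\omega y+\psi)}{2Y}$$
is a probability density on $[-Y,Y]$. Extending the integral of a nonnegative function to the whole line gives, for every real $z$,
$$\int_{-Y}^Y\varphi(z-y)g_\beta(y)\,dy\le\frac{\hat\varphi(0)+\beta|\hat\varphi(\omega)|\cos\omega z}{2Y}. \tag{5}$$
Equality holds when $|z|\le1$.

*The inputs.* Repeat each code coordinate $\lfloor d/n\rfloor$ times and pad with zeros to obtain $\tilde b(\sigma)\in\{0,1\}^d$. Define
$$w(\sigma)=\frac{\pi\sqrt{2\nu}}\omega\,\tilde b(\sigma).$$
These vectors lie in $[-1,1]^d$ and span at most $n$ dimensions.

Run the $j$th decoder and replace each element of $J$ by a uniformly chosen copy. Each feature then lies in $J$ with probability at most $2\nu/d$. With independent uniform signs, let
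$$x^\circ=(2\nu)^{-1/2}\sum_{i\in J}\pm e_i .$$
Then $\|x^\circ\|\le1$ and $\mathbb E\,x^\circ x^{\circ\top}=\mathrm{diag}(v_i)$ with $v_i\le1/d$. Also,
$$|\langle x^\circ,w(\sigma)\rangle|\le1,\qquad\cos\big(\omega\langle x^\circ,w(\sigma)\rangle\big)=(-1)^{\sum_{i\in J}\tilde b_i(\sigma)}. \tag{6}$$

For $\beta\in[-1,1]$, define $\mathcal D_{j,\beta}$ as the equal mixture of two experiments:

- Output $x=x^\circ$ and $y\sim g_{\beta\zeta}$.
- Choose $i\in[d]$ and a sign uniformly, and output $x=\pm\sqrt{1-dv_i}\,e_i$ and $y\sim g_0$.

This family is affine in $\beta$ and admissible. Its input distribution does not depend on $\beta$ and has mean zero and covariance $I_d/(2d)$.

Set $A=1-\hat\varphi(0)/(2Y)$ and $\gamma=|\hat\varphi(\omega)|/(4Y)$. By (5),
$$R_{j,\beta}(w)\ge A-\gamma\beta\,\mathbb E\big[\zeta\cos(\omega\langle x^\circ,w\rangle)\big].$$
Equality holds for $w=0$ and $w=w(\sigma)$, whose predictions lie in $[-1,1]$ in both experiments. Now (1) and (6) give (2). □

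### Proof of Lemma 3

For $t=0$, store the single bit. For $t\ge1$, let $\mathbb F$ be the field with $2^t$ elements, and index the message by $\mathbb F^t$. Let $f$ be the polynomial with individual degrees below $2^t$ such that $f(v)=0$ if $\sigma_v=1$ and $f(v)=1$ otherwise. Its total degree is at most $t(2^t-1)$.

Define the Hasse derivatives by $f(v+z)=\sum_{\mathbf i}f^{(\mathbf i)}(v)z^{\mathbf i}$. The codeword lists $f^{(\mathbf i)}(v)$ for all $v$ and all $|\mathbf i|\le t$, each written in a fixed $\mathbb F_2$-basis. Its length is $n=t\binom{2t}t2^{t^2}\le2^{t^2+3t}$.

To decode at $v$, choose a uniform $u\ne0$ and consider $g(\lambda)=f(v+\lambda u)$. Its $l$th Hasse derivative at $\lambda$ is $\sum_{|\mathbf i|=l}f^{(\mathbf i)}(v+\lambda u)u^{\mathbf i}$. Since $\deg g<(t+1)(2^t-1)$, Hermite interpolation expresses $g(0)=f(v)$ linearly in the derivatives of order at most $t$ at the nonzero $\lambda$. Apply an $\mathbb F_2$-linear functional that sends $1$ to $1$. The message bit becomes the parity of a set $J$ of bits stored at the points $v+\lambda u$, $\lambda\ne0$, and $J$ depends only on $v$ and $u$. Take $\zeta=1$.

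We have $|J|\le2^tt\binom{2t}t\le16^t$. A point other than $v$ lies on the line with probability $(2^t-1)/(2^{t^2}-1)\le2^{t-t^2}\le16^t/n$. □

## B Proof of Theorem 1

**Lower bound.** We first show that some feasible triple satisfies
$$a_1a_2a_3\ge\Delta/8. \tag{7}$$
If the largest of the four terms in $\Delta$ is $r_1r_2r_3$, take $a=r$. If it is $r_kn_k$, take $a_k=n_k$, $a_i=\min(r_i,r_k)$ and $a_j=\lfloor r_k/a_i\rfloor$. Then $a_j\le r_j$ because $r_k\le r_ir_j$, and $r_k/2\le a_ia_j\le r_k$. This proves (7).

Let $t\ge0$ be the largest integer with $2^{t^2+3t}\le a_1$. Then $t\le\sqrt{\log_2d}$ and $2^{t^2}\ge2^{-5t-4}a_1$. By Lemmas 2 and 3, Lemma 1 applies with
$$\mu=1,\qquad\gamma\ge c\,16^{-\alpha t},\qquad K\ge2^{-5t-7}\Delta .$$
This gives the bound for $\mathfrak M$. If $s^3\le\Delta(PQ)^2$, then $\Delta PQ/s^2\ge\sqrt{\Delta/s}$, which gives the bound for $\mathfrak M^{\rm all}$. The input distributions are nonrandom under the prior, so revealing them changes nothing.

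**Upper bound.** There is a set $\mathcal N=-\mathcal N\subset\mathcal T_r$ that approximates every member of $\mathcal T_r$ within Frobenius distance $1/N$ and satisfies
$$\log|\mathcal N|\le C\Delta\log N. \tag{8}$$
This is the usual covering argument (cf. [13]). Write a tensor in Tucker form, with orthonormal factors and a core of norm at most $\sqrt N$. Cover the core in Frobenius norm and the three factors in operator norm, each at relative precision $N^{-3/2}/8$. These four balls have total dimension $\Delta$, and the resulting cover has radius $1/(2N)$. Move the relevant centers into $\mathcal T_r$ and add their negatives.

Let $\hat{\mathcal W}$ minimize the empirical risk $\hat L$ over $\mathcal N$, using one sample per task. Hoeffding's exponential moment bound applies to $\hat L-L_S$ given $S$. It also applies to $L_S-L$, since it holds for sampling without replacement [8]. Therefore
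$$\mathbb E\max_{\mathcal N}|\hat L-L_S|+\mathbb E\max_{\mathcal N}|L_S-L|\le C\sqrt{\Delta\log N/s}.$$
Since $s\le PQ/2$,
$$|L_{S^c}-L|=\frac s{PQ-s}|L_S-L|\le|L_S-L|. \tag{9}$$
Passing to the net costs at most $C/N$, and the loss is at most one. This proves the upper bound for both risks. □

## C Proof of Theorem 2

We show that the risk of a weight vector can be recovered from a very noisy copy of it. The deconvolution step follows [11], and the compression idea parallels the subsampling argument of [9].

Write $w_{pq}=\alpha_p\beta_qu$, with all entries of $\alpha,\beta,u$ in $[-1,1]$. Restrict the entries of $\alpha$ and $\beta$ to multiples of $1/d$. This costs at most $C/d$, because $\mathbb E|\langle x,u\rangle|\le1$. Minimize $L_S$ over the restricted class. By (9), it suffices to bound $\mathbb E\sup|L_S-L|$ over this class.

Put $\Omega=(s\log d/d)^{1/4}$. The theorem is trivial if $\Omega\le1$, so assume $1\le\Omega\le(\log d)^{1/4}$.

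*Smoothing the loss.* Fix a Schwartz function $\chi$ whose Fourier transform is even, takes values in $[0,1]$, is supported in $[-1,1]$ and equals one at zero. Let $\varphi_\Omega$ be the convolution of $\varphi=1-\ell$ with $\Omega\chi(\Omega\,\cdot)$. Since $\varphi$ is Lipschitz, $\|\varphi_\Omega-\varphi\|_\infty\le C/\Omega$. Also $\hat\varphi_\Omega$ is supported in $[-\Omega,\Omega]$ and is bounded by $2$.

*Removing Gaussian noise.* Let $\varsigma^2=\log d/(2\Omega^2)$. For $|a|\le1$ and $v\in\mathbb R^d$, define
$$F_\tau(a,v)=\mathrm{Re}\,\frac1{2\pi}\int\hat\varphi_\Omega(\omega)\,\mathbb E_{\mathcal D_\tau}\exp\Big(i\omega(a\langle x,v\rangle-y)+\tfrac12\omega^2a^2\varsigma^2\|x\|^2\Big)d\omega .$$
If $v\sim N(u,\varsigma^2I)$, then $\mathbb E_vF_\tau(a,v)=\mathbb E_{\mathcal D_\tau}\varphi_\Omega(a\langle x,u\rangle-y)$.

The exponential has modulus at most $d^{1/4}$, and $\mathbb E|\langle x,e\rangle|\le d^{-1/2}$ for each unit vector $e$. Differentiating shows that $F_\tau(a,\cdot)$ is $\Omega^2d^{-1/4}$-Lipschitz. Let $H_\tau$ be $1-F_\tau$ truncated to $[0,1]$. The Gaussian Poincaré inequality gives
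$$\mathbb E_v|H_\tau(a,v)-L_\tau(au)|\le\Omega^2d^{-1/4}+C/\Omega\le C'/\Omega. \tag{10}$$

*Changing measure.* Let $Z(\alpha,\beta,v)$ be the average of $H_{pq}(\alpha_p\beta_q,v)$ over $S$ minus its average over all tasks. By [8], $\mathbb E_Se^{\lambda Z}\le e^{\lambda^2/(8s)}$ for all real $\lambda$.

Let $\Pi$ be the product of the uniform law on the grid for $(\alpha,\beta)$ and $N(0,\varsigma^2I)$. The product of a grid point mass and $N(u,\varsigma^2I)$ has relative entropy at most
$$\Gamma=(P+Q)\log(2d+1)+\frac d{2\varsigma^2}$$
with respect to $\Pi$. For $\lambda>0$, the Donsker–Varadhan inequality gives
$$\lambda\sup_{\alpha,\beta,u}|\mathbb E_vZ|\le\Gamma+\log\mathbb E_\Pi\big(e^{\lambda Z}+e^{-\lambda Z}\big).$$
Averaging over $S$ and optimizing $\lambda$ yields $\mathbb E_S\sup|\mathbb E_vZ|\le C\sqrt{\Gamma/s}$. Since $d/(2\varsigma^2s)=\Omega^{-2}$, combining this with (10) proves the theorem. □

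## D Proof of Theorem 3

**Lower bound.** If $y$ is a sign of mean $\beta$, then $\mathbb E|z-y|$ equals $1-\beta z$ on $[-1,1]$ and is at least $1-|\beta|$ everywhere. Let $x$ be uniform on $e_1,\dots,e_d$.

First take $y=\pm1$ under $\mathcal D_{1,\pm1}$, and $w(\sigma)=\sigma\mathbf 1$. Lemma 1 applies with $k=A=\gamma=\mu=1$. With $r_*=\min(r_2,r_3)$, both $(1,P,r_*)$ and $(1,r_*,Q)$ are feasible. This gives the lower bound $c\min\{1,\sqrt{r_*(P+Q)/s}\}$.

Next let $m<\infty$ and take $a$ from (7). Form an $a_1\times a_2\times a_3$ grid of cells with side lengths $\lfloor n_k/a_k\rfloor$. The cells cover at least $1/8$ of the tensor. Let $\mathcal W^*\in\mathcal T_r$ equal an independent uniform sign on each cell and zero elsewhere. Given $x=e_i$ in task $(p,q)$, let $y$ be a sign of mean $\theta\mathcal W^*_{ipq}$, where
$$\theta=\min\big\{1,\tfrac12\sqrt{a_1a_2a_3/(ms)}\big\}.$$
Given that a task is unobserved, a cell meeting it contains at most $ms/(a_1a_2a_3)$ training samples in expectation. By (3), the learner's expected risk on a covered entry of that task is at least $1-\theta/2$, whereas $\mathcal W^*$ has risk $1-\theta$. On uncovered entries $\mathcal W^*$ is optimal. The excess risk is thus at least $\theta/16$. The larger of the two bounds proves the claim.

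**Upper bound.** We use online learning, which can succeed on convex problems without uniform convergence [15]. The regularizer is a sum of two entropies. An entropy on the net (8) controls the noise within tasks, and a matrix entropy [7, 17] controls the variation between tasks.

By symmetry assume $r_2\le r_3$. If $m=\infty$, simulate $\Delta$ samples per task. Put $D=P+dQ\le2N$. The zero tensor has excess risk at most one, so we may assume $s\ge(P+Q)\log D$.

*The domain.* For a tensor $\mathcal G$, let
$$\tilde G=\begin{pmatrix}0&G_{(2)}\\G_{(2)}^\top&0\end{pmatrix},$$
and put $\varrho=\sqrt{r_2N}$. Let $\mathcal K$ consist of the pairs $z=(\pi,X)$ in which $\pi$ is a distribution on $\mathcal N$ with mean $\mathcal W_\pi$, the $D\times D$ matrix $X$ is positive semidefinite with trace one, and
$$\langle\mathcal G,\mathcal W_\pi\rangle=\varrho\,\mathrm{tr}(\tilde GX)\quad\text{for all }\mathcal G. \tag{11}$$
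This set is convex and compact, and it contains $z_1=(\text{uniform},I/D)$.

Let $\mathcal W^*$ minimize $L$ over $\mathcal N$, with singular value decomposition $W^*_{(2)}=\sum_l\kappa_lu_lv_l^\top$. Then $\sum_l\kappa_l\le\varrho$. Hence $\mathcal K$ contains $z^*=(\pi^*,X^*)$, where $\pi^*$ is the point mass at $\mathcal W^*$ and
$$X^*=\sum_l\frac{\kappa_l}{2\varrho}\binom{u_l}{v_l}\binom{u_l}{v_l}^{\!\top}+\Big(1-\sum_l\frac{\kappa_l}\varrho\Big)\frac ID .$$
Define the divergence and step sizes
$$\Psi(z,z')=\frac{\mathrm{KL}(\pi\|\pi')}\eta+\frac{\mathrm{tr}\,X(\log X-\log X')}{\eta'},$$
$$\eta=\sqrt{\frac{m\log|\mathcal N|}s},\qquad\eta'=\sqrt{\frac{\log D}{s\,r_2(P+Q)}}.$$

*The algorithm.* Visit the observed tasks in a random order $\tau_1,\dots,\tau_s$, and write $\mathcal W_t=\mathcal W_{\pi_t}$. At step $t$, let $\ell_i'$ be the right derivative of $\ell$ at the residual of $\mathcal W_t$ on the $i$th sample of $\tau_t$. For $\mathcal W\in\mathcal N$, let $\lambda_t(\mathcal W)$ be the average of the $m$ numbers $\ell_i'\langle x_i,w_{\tau_t}\rangle$, each truncated to $[-M,M]$ with $M=m/(2\eta)$. Update
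$$z_{t+1}=\arg\min_{z\in\mathcal K}\ \langle\lambda_t,\pi\rangle+\Psi(z,z_t),$$
and output the average of $\mathcal W_1,\dots,\mathcal W_s$.

The iterates stay strictly positive, because both entropies have infinite slope at the boundary. First-order optimality and the three-point identity give
$$\sum_{t=1}^s\langle\lambda_t,\pi_t-\pi^*\rangle\le\frac{\log|\mathcal N|}\eta+\frac{\log D}{\eta'}+\sum_{t=1}^sE_t, \tag{12}$$
where $E_t=\langle\lambda_t,\pi_t-\pi_{t+1}\rangle-\Psi(z_{t+1},z_t)$.

*The two sources of noise.* Condition on the past and on $\tau_t$. Let $g_t=\mathbb E[\ell_1'x_1]$. Admissibility gives $\|g_t\|\le d^{-1/2}$. Let $\mathcal G_t$ have fiber $g_t$ at $\tau_t$ and zeros elsewhere, and decompose
$$\lambda_t(\mathcal W)=\langle\mathcal G_t,\mathcal W\rangle+b_t(\mathcal W)+\xi_t(\mathcal W),$$
where $b_t$ is the truncation bias and $\xi_t$ has conditional mean zero.

Each untruncated summand has second moment at most one, so $|b_t|\le1/(4M)\le\eta/m$. Each centered truncated summand has variance at most one and magnitude at most $m/\eta$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ then gives $\mathbb E\,e^{-\eta\xi_t(\mathcal W)}\le e^{\eta^2/m}$.

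Use (11) to express the $\mathcal G_t$ part of $E_t$ in terms of $X$. The scalar and matrix Gibbs variational formulas and the Golden–Thompson inequality yield
$$E_t\le\frac{2\eta}m+\Big[\langle\xi_t,\pi_t\rangle+\frac1\eta\log\langle e^{-\eta\xi_t},\pi_t\rangle\Big]+\Big[\varrho\,\mathrm{tr}(\tilde G_tX_t)+\frac1{\eta'}\log\mathrm{tr}\big(X_te^{-\eta'\varrho\tilde G_t}\big)\Big].$$
By Jensen's inequality, the first bracket has expectation at most $\eta/m$. Our assumption on $s$ gives $\eta'\varrho\|\tilde G_t\|_{\rm op}\le1$, so the second bracket is at most $\eta'\varrho^2\,\mathrm{tr}(\tilde G_t^2X_t)$. If $\tau_t=(p,q)$, then
$$\tilde G_t^2\preceq\frac1d\,\mathrm{diag}\big(e_pe_p^\top,\ e_qe_q^\top\otimes I_d\big).$$
Given the past, each task has probability at most $2/(PQ)$ of being $\tau_t$. Thus the conditional mean of $\tilde G_t^2$ is at most $2I/(d\min(P,Q))$, and
$$\mathbb E\,E_t\le3\eta/m+2\eta'r_2(P+Q). \tag{13}$$

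*From regret to imputation.* Given the past, both $\tau_t$ and a uniform element of $S^c$ are uniform on the tasks not yet visited. The tensor $\mathcal W_t$ depends only on the past, and $\tau_t$ is unconditionally uniform. Convexity therefore gives
$$\mathbb E\,L_{S^c}(\hat{\mathcal W})-L(\mathcal W^*)\le\frac1s\sum_t\mathbb E\langle\mathcal G_t,\mathcal W_t-\mathcal W^*\rangle\le\frac1s\sum_t\mathbb E\langle\lambda_t,\pi_t-\pi^*\rangle+\frac{2\eta}m .$$
By (12) and (13), the right side is at most
$$6\sqrt{\frac{\log|\mathcal N|}{ms}}+3\sqrt{\frac{r_2(P+Q)\log D}s}.$$
Applying (8) and adding the net error $1/N$ completes the proof. □
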